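# The Price of an Unknown Behavior Policy in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation is harder when the probabilities of the logged actions are unknown. The *competitive ratio* measures this cost by comparing an estimator's mean squared error with that of an oracle that knows them. For multi-armed bandits, its worst-case order was known only up to a logarithmic factor. We determine it, up to a universal constant, for every target policy and every sample size. For target policies supported on $s$ actions the worst case is $\Theta(s/\log s)$, so the plug-in estimator, whose ratio is $\Theta(s)$, is not optimal. The optimal estimator multiplies each action's average reward by an explicit function of its sample count. A variant adapts to an unknown minimum exploration probability. We close with an application to tabular Markov decision processes, where the same logarithmic saving holds.

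## Introduction

Logged data often show which action was taken and what reward followed, but not the probability with which the action was chosen. Hospital records, for example, list prescriptions and outcomes without the doctors' propensities. We may still want to use such data, collected under a *behavior policy*, to predict the value of a different *target policy*. Importance sampling is unavailable because it divides by the missing probabilities. The usual substitute is the *plug-in estimator*, which replaces each mean reward with a sample average.

Li, Munos, and Szepesvári (2015) showed that the plug-in estimator can be worse than an oracle by a factor that depends on the number of actions. Ma, Zhu, Jiao, and Wainwright (2022) asked how much of this loss is unavoidable, and used the minimax competitive ratio to measure it. For target policies supported on $s$ of $k$ actions, they proved that the plug-in estimator has ratio $O(s)$ and that every estimator has worst-case ratio $\Omega(s/\log k)$. They also gave a Chebyshev polynomial estimator that improves on the plug-in estimator when a lower bound on the behavior probabilities is supplied.

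To our knowledge these remain the best bounds. They leave open the order of the ratio, its value for a particular target policy and sample size, and whether the Chebyshev estimator's side information is needed. We answer all three questions.

- The competitive ratio equals an explicit quantity, $\Gamma_n(w)$, up to a universal constant, for every target policy $w$ and sample size $n$ (Theorems 1 and 2). Its worst-case order is $s/\log s$.
- The rate of the Chebyshev estimator can be attained without any knowledge of the behavior policy (Theorem 3).

We also show that in Markov decision processes with horizon $H$ and $k$ state-action pairs per step, the ratio is at most $\mathrm{poly}(H)\,k/\log k$ (Theorem 4).

## Problem Setting and the Competitive Ratio

Let $w$ and $p$ be distributions on the actions $\{1,\dots,k\}$. The target policy, $w$, is known, and the behavior policy, $p$, is not. Order the actions so that $w_1\ge\dots\ge w_s>0$ and $w_a=0$ for $a>s$, and write $w(S):=\sum_{a\in S}w_a$. Action $a$ has an unknown reward distribution on $[-1,1]$ with mean $\mu_a$. Any other bounded range gives the same ratios.

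We observe $n\ge1$ independent action-reward pairs with actions drawn from $p$, and we wish to estimate $\theta:=\sum_a w_a\mu_a$. We do not assume that $p$ covers the support of $w$.

Let $R(\hat\theta,p)$ be the supremum of the *mean squared error* (MSE) of an estimator $\hat\theta$ over all reward distributions. The oracle's risk is $R^*(p):=\inf_{\hat\theta}R(\hat\theta,p)$. The minimax competitive ratio is

$$\mathrm{CR}_n(w):=\inf_{\hat\theta}\,\sup_p\frac{R(\hat\theta,p)}{R^*(p)},$$

so a single estimator must compete with the oracle for every $p$.

Ma et al. (2022) showed that $R^*(p)$ is within a constant factor of

$$\Psi(w,p):=\min_{S\subseteq\{1,\dots,s\}}\big\{w(S)^2+v(S)\big\},\qquad v(S):=\sum_{a\le s,\ a\notin S}\frac{w_a^2}{np_a}, \tag{1}$$

where $w_a^2/0:=\infty$. In effect, the oracle gives up on the actions in $S$ and uses importance sampling on the rest. We need only the inequality $R^*(p)\ge\Psi(w,p)/25$, which we reprove as Property 1 in the supplemental document.

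Throughout, $\log$ is the natural logarithm, and $c$ and $C$ are positive universal constants.

## An Illustrative Example

Let $w$ and $p$ both be uniform on $s\ge2$ actions, and let $n=s$. The oracle knows that $p=w$, so it averages the rewards and has MSE at most $1/s$.

Let $N_a$ be the number of samples of action $a$, and let $\bar R_a$ be their average reward, with $\bar R_a:=0$ if $N_a=0$. The plug-in estimator is $\sum_aw_a\bar R_a$. If every reward equals one, its bias has magnitude $(1-1/s)^s\ge1/4$. Its competitive ratio is therefore at least $s/16$.

The source of this bias can be isolated. Given that exactly $j\ge1$ samples fall in a set, an average over those samples is unbiased and has variance proportional to $1/j$. All of the bias comes from the event $j=0$ (Thomas and Brunskill, 2017, Theorems 3, 7, and 8). Applying this to a single action shows that, for any function $h$ with $h(0)=1$,

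$$\mathbf E\big[(1-h(N_a))\bar R_a\big]=\big(1-\mathbf E[h(N_a)]\big)\mu_a. \tag{2}$$

The plug-in estimator uses $h(j)=\mathbf 1\{j=0\}$. Importance sampling uses $h(j)=1-j/(np_a)$, which makes $\mathbf E[h(N_a)]$ vanish, but only at the value of $p_a$ it was built for. We want one function $h$ for which $\mathbf E[h(N_a)]$ is small over the whole range of $p_a$.

## Fejér-Weighted Estimation

To make the counts independent, draw $M\sim\mathrm{Poisson}(n/2)$ and compute $N_a$ and $\bar R_a$ from the first $M$ samples. If $M>n$, return zero. This randomization can be removed by averaging over $M$, which does not increase the MSE.

For $L>0$, the *Fejér-weighted* (FW) estimator is

$$\mathrm{FW}_L:=\sum_a w_a\big(1-h(N_a)\big)\bar R_a,\qquad h(j):=\frac{2\,(-4L)^j\,j!}{(2j+2)!}. \tag{3}$$

For example, the average reward is multiplied by $1+L/3$ for an action seen once, and by $1-4L^2/45$ for an action seen twice. If $N\sim\mathrm{Poisson}(\lambda)$, then

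$$b(\lambda):=\mathbf E[h(N)]=e^{-\lambda}\,\frac{\sin^2\sqrt{L\lambda}}{L\lambda},\qquad\text{so}\qquad 0\le b(\lambda)\le\min\Big\{1,\frac1{L\lambda}\Big\}. \tag{4}$$

The plug-in estimator needs an action's expected count to exceed about one before the bias becomes small. FW needs it only to exceed about $1/L$, and pays a factor of $e^{2L}$ in variance.

Alternating corrections of this kind go back to Good and Toulmin (1956). They were developed for estimating unseen species by Orlitsky, Suresh, and Wu (2016) and by Wu and Yang (2019), and the Chebyshev estimator of Ma et al. (2022) also reweights sample averages according to their counts. Chebyshev weights are designed to minimize the bias above a known threshold. The bound in (4) requires no threshold, and its $1/\lambda$ decay matches the oracle's variance term in (1), which lets us compare the two action by action.

## Theoretical Analysis of FW

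We state the results here and prove them in the supplemental document. For $j\le s$, let

$$T_j:=\sum_{a\ge j}w_a,\qquad r_j:=\frac{T_j}{w_j},\qquad \varphi(r):=\frac{r}{\log(er)}.$$

Here $T_j$ is the mass of a tail of $w$, and $r_j$ is the effective number of actions in that tail. The same ratio appears as an effective rank in Bartlett et al. (2020). Define

$$\Gamma_n(w):=\max_{j\le s}\,\min\big\{nT_j^2,\ \varphi(r_j)\big\}.$$

Since $\varphi$ increases on $[1,\infty)$ and $1\le r_j\le s$, we have $1\le\Gamma_n(w)\le\min\{n,\varphi(s)\}$. The upper bound is attained when $w$ is uniform on its support.

**Theorem 1.** *Let $L=\frac12\log(e\Gamma_n(w))$. For all $w$, $n$, and $p$,*

$$R(\mathrm{FW}_L,p)\le100\,\Gamma_n(w)\,\Psi(w,p)\le2500\,\Gamma_n(w)\,R^*(p).$$

**Theorem 2.** *For all $w$ and $n$, $\mathrm{CR}_n(w)\ge c\,\Gamma_n(w)$.*

Together these give $\mathrm{CR}_n(w)=\Theta(\Gamma_n(w))$. The formula has a simple interpretation. A behavior policy can hide a constant fraction of the value of the $j$th tail, which forces an MSE of order $T_j^2$. On the same data the oracle's MSE is at most of order $1/n+T_j^2/\varphi(r_j)$. Theorem 1 shows that no behavior policy does worse than this by more than a constant factor.

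Unlike the support size, $\Gamma_n(w)$ is continuous in $w$. Table 1 evaluates it for several target policies.

| Target policy | Order of $\mathrm{CR}_n(w)$ |
|---|---|
| Worst case over $n$ and over $w$ with support size $s$ | $s/\log s$ |
| Uniform on $s$ actions | $\min\{n,\ s/\log s\}$ |
| Mass $1-\epsilon\ge\frac12$ on one action, uniform on $s-1$ others | $1+\min\{n\epsilon^2,\ s/\log s\}$ |
| $w_a\propto a^{-2}$, with $s\ge n$ | $n^{1/3}/\log^{2/3}n$ |
| $w_a\propto2^{-a}$ | $1$ |

Table 1: Consequences of Theorems 1 and 2 for $n,s\ge2$. The upper bound of Ma et al. (2022) is $O(s)$ in every row.

Next we consider behavior policies that explore. Suppose that $\min_ap_a\ge\nu$ for a known $\nu$ with $n\nu\le\log k$. For sufficiently spread-out target policies, the Chebyshev estimator has MSE of order $\exp(-\Omega(\sqrt{n\nu\log k}))$. Ma et al. (2022) show that this rate is optimal for a family of target policies under Poisson sampling. To attain it without knowing $\nu$, we use higher-order versions of (3).

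Let $U_i$ be the average of $2i$ independent uniform variables on $[-1,1]$, and let

$$h_i(j):=\frac{(-4L)^j\,j!}{(2j)!}\,\mathbf E[U_i^{2j}].$$

Then $h_1=h$. Let $\mathrm{FW}_{L,i}$ denote (3) with $h_i$ in place of $h$, using the same $M$ for every $i$. Set

$$D:=\frac1{\sum_aw_a^2},\qquad L:=\tfrac14\log(eD),\qquad I:=\lceil\log_2(eD)\rceil.$$

Start from $\tilde\theta_0:=0$. For $i=1,\dots,I$, let $\tilde\theta_i$ be the point within distance $2^{-i}$ of $\tilde\theta_{i-1}$ that is closest to $\mathrm{FW}_{L,i}$. This is a variant of Lepski's (1990) method.

**Theorem 3.** *For all $w$, $n$, $p$, and $\nu\ge0$,*

$$R(\tilde\theta_I,p)\le C\Big[w(\{a:p_a<\nu\})^2+\exp\Big(-\tfrac13\sqrt{n\nu\log(eD)}\Big)+D^{-1/3}\Big].$$

The estimator does not depend on $\nu$, so we may take $\nu=\min_ap_a$ in the bound. If $D\ge k^\gamma$ for a fixed $\gamma>0$ and $n\nu\le\log k$, this gives the Chebyshev rate, up to the constant in the exponent. The theorem also covers behavior policies that explore only most of the target's mass.

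### Application to Illustrative Example

In the example, $\Gamma_n(w)=\varphi(s)$, so the $L$ of Theorem 1 has order $\log s$. Every expected count is $1/2$. By (4), the squared bias of FW is at most $4/L^2$, and its variance is $O(e^{2L}/s)=O(1/\log s)$. Its MSE therefore tends to zero as $s\to\infty$, while the worst-case MSE of the plug-in estimator stays at least $1/16$.

## Application to Markov Decision Processes

Consider a Markov decision process with $H$ steps, a fixed initial state, and at most $k$ state-action pairs at each step. Rewards lie in $[-1,1]$ and are drawn independently of everything else given the current step and pair. We observe $n$ independent episodes from a Markov behavior policy, and we wish to estimate the expected return, $\theta$, of a known Markov policy $\pi$. A random initial state can be modeled by one extra step, so finite contextual bandits are included.

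Let $\mathcal E$ denote the transition probabilities together with the behavior policy. Define $R(\hat\theta,\mathcal E)$ and $R^*(\mathcal E)$ as before, with the supremum taken over reward distributions. The oracle now knows the transitions as well as the behavior policy, and our estimator knows neither.

Take $H$ disjoint batches of episodes with independent $\mathrm{Poisson}(n/(2H))$ sizes, and return zero if the sizes sum to more than $n$. Let $N_t(z)$ count the episodes of batch $t$ that visit the pair $z$ at step $t$. Use $h$ from (3) with $L:=\log(ek)/(4H)$. Set $\hat V_{H+1}:=0$, and for $t=H,\dots,1$ define

$$\hat Q_t(z):=\big(1-h(N_t(z))\big)\,\bar Y_t(z),\qquad \hat V_t(x):=\sum_a\pi_t(a|x)\,\hat Q_t(x,a).$$

Here $\bar Y_t(z)$ is the average, over those $N_t(z)$ visits, of the reward plus $\hat V_{t+1}$ at the next state. It is zero if there are no visits. Let $\hat\theta$ be $\hat V_1$ at the initial state.

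**Theorem 4.** *For all $\pi$, $n$, and $\mathcal E$,*

$$R(\hat\theta,\mathcal E)\le CH^6\frac{k}{\log(ek)}\,R^*(\mathcal E).$$

By Theorem 2, the dependence on $k$ cannot be improved even when $H=1$. The proof relies on $0\le b\le1$, which lets us treat the bias at each step as a probability of stopping the episode.

Suppose, for instance, that $H$ is fixed and that the target's visitation probabilities are at most a constant times the behavior policy's. Then $R^*(\mathcal E)=O(1/n)$, so the MSE is $O(k/(n\log k))$. Consistent evaluation is then possible with far fewer episodes than state-action pairs.

## Conclusion and Future Work

We have shown that an unknown behavior policy costs a factor of $\Theta(\Gamma_n(w))$ in bandit off-policy evaluation, and that an explicit reweighting of sample averages attains this factor. Our constants are not optimized, and we do not determine the leading constant in $s/\log s$. For Markov decision processes, the optimal dependence on $H$ and a characterization for each target policy remain open.

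# Supplemental Document

We prove the four theorems in order, each after the properties it needs. We abbreviate $\Psi(w,p)$ to $\Psi$ and $\Gamma_n(w)$ to $\Gamma$.

In the upper bounds we view the data as the first $n$ terms of an infinite i.i.d. sequence. We analyze the *ideal* estimator, which uses the first $M$ terms even when $M>n$. Its counts $N_a$ are independent Poisson variables with means $\lambda_a:=np_a/2$, and the contributions of different actions are independent. By Chebyshev's inequality, the MSE of the actual estimator exceeds that of the ideal one by at most

$$\theta^2\Pr(M>n)\le2\theta^2/n. \tag{5}$$

**Property 1** (Ma et al., 2022, up to the constant)**.** *$R^*(p)\ge\Psi/25$. Also, $\Psi\ge1/(2n)$.*

*Proof.* By the Cauchy–Schwarz inequality, $v(S)\ge(1-w(S))^2/n$. Since $x^2+(1-x)^2/n\ge1/(n+1)$ for all $x$, the second claim follows.

For the first claim, take any $\delta\in[0,1]^s$ with $\sum_{a\le s}np_a\delta_a^2\le1$, and let $G:=\sum_{a\le s}w_a\delta_a$. Consider two instances in which each action $a\le s$ has rewards in $\{-1,1\}$, with mean $\delta_a/2$ in the first instance and $-\delta_a/2$ in the second. All other rewards are zero. The two values are $\pm G/2$.

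Bounding each action's Kullback–Leibler divergence by its $\chi^2$ divergence shows that the divergence between the two data distributions is at most

$$\sum_{a\le s}np_a\frac{\delta_a^2}{1-\delta_a^2/4}\le\frac43.$$

By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. Le Cam's two-point bound gives

$$R^*(p)\ge(G/2)^2\big(1-\sqrt{2/3}\big)\ge G^2/25.$$

It remains to choose $\delta$ with $G^2\ge\Psi$. If $\sum_{a\le s}np_a\le1$, take $\delta\equiv1$, so that $G^2=1\ge\Psi$.

Otherwise take $\delta_a=\min\{1,\tau w_a/(np_a)\}$, where by continuity we can choose $\tau>0$ with $\sum_{a\le s} np_a\delta_a^2=1$. Since $np_a\delta_a\le\tau w_a$, we have $\tau G\ge1$. For $S=\{a:\delta_a=1\}$ we have $G=w(S)+\tau v(S)$, and so

$$G^2=G\,w(S)+\tau G\,v(S)\ge w(S)^2+v(S)\ge\Psi.\qquad\blacksquare$$

**Property 2.** *We have $h_1=h$. For every $i\ge1$ and $j\ge0$,*

$$h_i(0)=1,\qquad|h_i(j)|\le\frac{e^L}{j+1},\qquad|1-h_i(j)|\le e^L.$$

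*If $N\sim\mathrm{Poisson}(\lambda)$, then $b_i(\lambda):=\mathbf E[h_i(N)]$ satisfies*

$$0\le b_i(\lambda)\le\min\Big\{1,\Big(\frac{i^2}{L\lambda}\Big)^i\Big\}.$$

*Proof.* The density of $U_1$ is $1-|u|$ on $[-1,1]$, so $\mathbf E[U_1^{2j}]=2/((2j+1)(2j+2))$. This gives $h_1=h$. Next,

$$|h_i(j)|\overset{(a)}{\le}\frac{2(4L)^jj!}{(2j+2)!}\overset{(b)}{\le}\frac{L^j}{(j+1)!},$$

where **(a)** is Jensen's inequality, since $U_i$ is an average of $i$ copies of $U_1$, and **(b)** uses $\binom{2j}{j}\ge4^j/(2j+1)$. The right side is at most $e^L/(j+1)$, and for $j\ge1$ it is at most $e^L-1$. Together with $h_i(0)=1$, this proves the bounds on $h_i$.

Finally,

$$b_i(\lambda)=e^{-\lambda}\sum_{j\ge0}\frac{(-4L\lambda)^j\,\mathbf E[U_i^{2j}]}{(2j)!}=e^{-\lambda}\,\mathbf E\big[\cos(2\sqrt{L\lambda}\,U_i)\big]\overset{(c)}{=}e^{-\lambda}\left(\frac{\sin(\sqrt{L\lambda}/i)}{\sqrt{L\lambda}/i}\right)^{2i},$$

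where **(c)** holds because a uniform variable on $[-1,1]$ has characteristic function $\sin(x)/x$. Now use $|\sin x|\le\min\{1,|x|\}$. ∎

**Property 3.** *Let $N\sim\mathrm{Poisson}(\lambda)$. Given $N$, let $\bar Y$ be the average of $N$ i.i.d. variables in $[-1,1]$ with mean $\mu$, with $\bar Y=0$ if $N=0$. Then $X:=(1-h_i(N))\bar Y$ satisfies*

$$\mathbf E[X]=(1-b_i(\lambda))\mu,\qquad\mathrm{Var}(X)\le3e^{2L}\min\{1,1/\lambda\}.$$

*Proof.* As in (2), $\mathbf E[X\mid N=j]=(1-h_i(j))\mu$ for every $j$, including $j=0$. This gives the mean. For $j\ge1$, Property 2 gives

$$\mathbf E[(X-\mu)^2\mid N=j]\le\frac{(1-h_i(j))^2}{j}+h_i(j)^2\le\frac{3e^{2L}}{j+1}.$$

The final bound also holds for $j=0$, where the left side is $\mu^2$. The result follows because $\mathbf E[1/(N+1)]=(1-e^{-\lambda})/\lambda\le\min\{1,1/\lambda\}$. ∎

We now prove Theorem 1, the upper bound on the competitive ratio.

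*Proof.* Let $S$ attain the minimum in (1). By independence and Property 3, the variance of the ideal estimator is at most

$$3e^{2L}\sum_aw_a^2\min\{1,1/\lambda_a\}\le3e^{2L}\big(w(S)^2+2v(S)\big)\le6e\,\Gamma\Psi. \tag{6}$$

Its bias has magnitude at most $B:=\sum_aw_ab(\lambda_a)$.

Let $J:=\{a\le s:nT_a^2\le\Gamma\}$. This set is either empty or a tail of $w$, so by Property 1,

$$w(J)^2\le\Gamma/n\le2\Gamma\Psi.$$

For $a\le s$ outside $J$, the definition of $\Gamma$ forces $\varphi(r_a)\le\Gamma$. Since $\log(er)\le2\sqrt r$, this implies $r_a\le4\Gamma^2$, and therefore

$$r_a\le\Gamma\log(er_a)\le3\Gamma\log(e\Gamma)=6\Gamma L. \tag{7}$$

Let $A:=\{1,\dots,s\}\setminus(S\cup J)$. Then

$$\Big(\sum_{a\in A}w_ab(\lambda_a)\Big)^2\overset{(a)}{\le}2\sum_{a\in A}w_ab(\lambda_a)T_a=2\sum_{a\in A}r_aw_a^2b(\lambda_a)\overset{(b)}{\le}12\Gamma\sum_{a\in A}\frac{w_a^2}{\lambda_a}\le24\Gamma\,v(S),$$

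where **(a)** expands the square, groups the terms by their smaller index, and uses $0\le b\le1$, and **(b)** uses (4) and (7). It follows that

$$B^2\le3\big(w(S)^2+w(J)^2+24\Gamma v(S)\big)\le78\,\Gamma\Psi.$$

By Property 1, the term in (5) is at most $4\Psi$. Adding these two bounds to (6) gives an MSE of at most $(78+4+6e)\Gamma\Psi\le100\,\Gamma\Psi$. Property 1 also gives the second inequality of the theorem. ∎

The lower bound uses a moment-matching prior. The construction, which dualizes polynomial approximation of $1/x$, is due to Wu and Yang (2019). We prove the version that we need.

**Property 4.** *For every integer $K\ge1$ there is a random pair $(\Lambda,\sigma)$, with $\sigma\in\{-1,1\}$, such that*

$$\Lambda\ge\frac1{132K},\qquad\mathbf E[\Lambda]\le\frac1{66K},\qquad\mathbf E[\sigma]\ge\frac18.$$

*Moreover, if $N\sim\mathrm{Poisson}(\Lambda)$ given $(\Lambda,\sigma)$, then the laws of $\sigma N$ and $-\sigma N$ are within total variation distance $2^{-K}$.*

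*Proof.* Suppose that a polynomial $q$ of degree less than $K$ is uniformly within $1/8$ of $1/x$ on $[1,11K^2]$. Then $q(1)-q(2)\ge1/4$. However, Markov's inequality for polynomials gives

$$|q'|\le\frac{2K^2}{11K^2-1}\cdot\frac98\le\frac9{40}<\frac14$$

on this interval, so no such $q$ exists.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\eta=\eta^+-\eta^-$ on $[1,11K^2]$, of total variation norm one, such that

$$\int x^{-1}\,\mathrm d\eta\ge\frac18,\qquad\int x^j\,\mathrm d\eta=0\quad(0\le j<K).$$

Define $(X,\sigma)$ by placing mass $x^{-1}\eta^\pm(\mathrm dx)$ at $(x,\pm1)$ and splitting the remaining mass equally between $(1,1)$ and $(1,-1)$. Then $\mathbf E[\sigma]\ge1/8$, $\mathbf E[X]\le2$, and $\mathbf E[\sigma X^j]=0$ for $1\le j\le K$.

Let $\Lambda:=X/(132K)$, so that $\Lambda\le K/12$. The total variation distance in question is

$$\sum_{j\ge1}\Big|\mathbf E\Big[\sigma e^{-\Lambda}\frac{\Lambda^j}{j!}\Big]\Big|\overset{(a)}{\le}\sum_{t>K}\Big(\frac K{12}\Big)^t\sum_{j+l=t}\frac1{j!\,l!}=\sum_{t>K}\frac{(K/6)^t}{t!}\overset{(b)}{\le}2^{-K},$$

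where **(a)** expands $e^{-\Lambda}$ and drops the vanishing moments of orders $1,\dots,K$, and **(b)** uses $t!\ge(t/e)^t$ and $e/6<1/2$. ∎

We now prove Theorem 2, the matching lower bound.

*Proof.* Since $\mathrm{CR}_n(w)\ge1$, we may assume that $\Gamma\ge10^6$. Let $j$ attain the maximum that defines $\Gamma$, and let $T:=T_j$, so that $\Gamma\le nT^2\le n$. Let $\rho\ge1$ solve $\varphi(\rho)=\Gamma$, so that $\Gamma\le\rho\le r_j$. Set

$$m:=\lfloor\rho/4\rfloor,\qquad K:=\lceil\log_2(16m)\rceil.$$

Since $\rho/8\le m\le\rho$ and $\log(em)\le K\le5\log(e\rho)$, we have

$$\Gamma/40\le m/K\le\Gamma. \tag{8}$$

*The two priors.* Every action $a\ge j$ has $w_a\le T/r_j\le T/(4m)$. From these actions, form disjoint groups $A_1,\dots,A_m$ by adding actions to a group until its weight first reaches $T/(4m)$. Each weight $W_i:=w(A_i)$ lies in $[T/(4m),T/(2m)]$. The groups use total weight at most $T/2$, so the procedure does not run out of actions. Let $A_0$ contain all other actions, so that $W_0:=w(A_0)\ge1/2$.

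Draw independent copies $(\Lambda_i,\sigma_i)$, $i=1,\dots,m$, of the pair in Property 4. Let $\Lambda_0:=2n$ and $Z:=\sum_{i=0}^m\Lambda_i$, and define

$$p_a:=\frac{\Lambda_i}{Z}\cdot\frac{w_a}{W_i}\qquad(a\in A_i,\ 0\le i\le m).$$

Under the prior $\mathbf P_\pm$, every reward in $A_i$ equals $\pm\sigma_i$ for $i\ge1$, and every reward in $A_0$ is zero. Thus $\theta=\pm\sum_{i\ge1}W_i\sigma_i$.

*Most instances are easy for the oracle.* Call an instance *good* if $Z\le3n$ and $\sum_{i\ge1}W_i\sigma_i\ge T/64$. By Markov's inequality and (8),

$$\Pr(Z>3n)\le\frac{m}{66Kn}\le\frac1{66}.$$

The sum $\sum_{i\ge1} W_i\sigma_i$ has mean at least $T/32$ and variance at most $T^2/(4m)$. By Chebyshev's inequality it is below $T/64$ with probability at most $1024/m\le0.01$. An instance is therefore good with probability at least $0.95$.

On a good instance $p$ covers the support of $w$, so importance sampling is unbiased for all reward distributions. Its variance gives

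$$R^*(p)\le\sum_{a\le s}\frac{w_a^2}{np_a}=\frac Zn\sum_{i=0}^m\frac{W_i^2}{\Lambda_i}\overset{(a)}{\le}\frac3{2n}+\frac{99\,T^2K}{m}\overset{(b)}{\le}\frac{4000\,T^2}{\Gamma}, \tag{9}$$

where **(a)** uses $Z\le3n$ and, for $i\ge1$, the bounds $W_i\le T/(2m)$ and $\Lambda_i\ge1/(132K)$, and **(b)** uses (8) and $\Gamma\le nT^2$.

*The priors are hard to distinguish.* Given an instance, extend the data to an infinite i.i.d. sequence and independently draw $M'\sim\mathrm{Poisson}(Z)$. Among the first $M'$ samples, the group counts $N'_i$ are independent $\mathrm{Poisson}(\Lambda_i)$ variables.

Given $N_0'$ and the signed counts $(\pm\sigma_iN_i')_{i\ge1}$, the law of these $M'$ samples does not depend on the instance. Indeed, the group labels appear in uniformly random order, the actions within a group are drawn in proportion to $w$, and the signs determine the rewards.

Under each prior, $N'_0$ and the signed counts are mutually independent, and $N'_0$ has the same law under both. By Property 4, the two laws of the first $M'$ samples are within total variation distance $m2^{-K}\le1/16$. Since $Z\ge2n$, we have $\Pr(M'<n)\le2/n$. The two laws of the first $n$ samples are therefore within distance $1/16+4/n\le0.1$.

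*The ratio.* For any estimator $\hat\theta$, it follows that

$$\mathbf P_+(\hat\theta\le0)+\mathbf P_-(\hat\theta>0)\ge0.9.$$

One of these two probabilities is at least $0.45$. Under that prior, with probability at least $0.4$, the instance is good and $|\hat\theta-\theta|\ge T/64$. Hence some good instance has MSE at least $0.4(T/64)^2$. Dividing by (9) gives a ratio of at least $c\,\Gamma$. ∎

We now prove Theorem 3, on adaptation to the exploration level.

*Proof.* Let $\omega:=w(\{a:p_a<\nu\})$. Since $|\tilde\theta_I|\le1$, the MSE is at most four, and the claim is immediate if $\omega\ge1/2$ or $Ln\nu\le1$.

Otherwise, the actions with $p_a\ge\nu$ have target mass at least $1/2$. By the Cauchy–Schwarz inequality there are at least $D/4$ of them, so $\nu\le4/D$ and $n\ge D/(4L)$. The term in (5) is then at most $8L/D\le CD^{-1/3}$, and it suffices to study the ideal estimator.

Let

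$$i_*:=\min\big\{I,\lfloor\sqrt{Ln\nu}/2\rfloor\big\},\qquad\xi:=\omega+\max_{1\le i\le I}\big|\mathrm{FW}_{L,i}-\mathbf E[\mathrm{FW}_{L,i}]\big|.$$

If $1\le i\le i_*$ and $p_a\ge\nu$, then $i^2/(L\lambda_a)\le1/2$, and Property 2 gives $b_i(\lambda_a)\le2^{-i}$. For $1\le i\le i_*$, the estimate $\mathrm{FW}_{L,i}$ therefore lies in

$$\mathcal I_i:=[\theta-2^{-i}-\xi,\ \theta+2^{-i}+\xi].$$

We show by induction that $\tilde\theta_i\in\mathcal I_i$ for $0\le i\le i_*$. This holds for $i=0$ because $|\theta|\le1$. If $\tilde\theta_{i-1}\in\mathcal I_{i-1}$, then $\tilde\theta_{i-1}$ is within $2^{-i}$ of $\mathcal I_i$. The update moves it toward a point of $\mathcal I_i$, and either reaches that point or travels distance $2^{-i}$. In both cases it ends in $\mathcal I_i$.

The updates after step $i_*$ travel at most $2^{-i_*}$ in total, so $|\tilde\theta_I-\theta|\le2^{1-i_*}+\xi$. Thus

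$$\mathbf E[(\tilde\theta_I-\theta)^2]\overset{(a)}{\le}3\Big(4^{1-i_*}+\omega^2+\frac{3Ie^{2L}}{D}\Big)\overset{(b)}{\le}C\Big(2^{-\sqrt{Ln\nu}}+\omega^2+D^{-1/3}\Big),$$

where **(a)** bounds the squared maximum by the sum of squares and applies Property 3, and **(b)** uses $4^{-i_*}\le4^{-I}+4\cdot2^{-\sqrt{Ln\nu}}$ and $e^{2L}=\sqrt{eD}$. The theorem follows because $(\log2)/2>1/3$. ∎

Finally, we prove Theorem 4, the bound for Markov decision processes.

*Proof.* Let $w_t$ and $p_t$ be the distributions of the state-action pair at step $t$ under the target and behavior policies, and let $\bar\Psi:=\max_t\Psi(w_t,p_t)$.

Set all rewards to zero except those at one step, $t$. States and actions do not depend on rewards, so the divergence calculation in Property 1 applies unchanged to $(w_t,p_t)$. Hence

$$R^*(\mathcal E)\ge\bar\Psi/25. \tag{10}$$

The total batch size is $\mathrm{Poisson}(n/2)$ and $|\theta|\le H$, so the term in (5) is at most $4H^2\bar\Psi$. We turn to the ideal estimator, whose batches are independent. Write $\lambda_t(z):=np_t(z)/(2H)$ and $\beta_t(z):=b(\lambda_t(z))$. Let $P_t(z,z')$ be the probability under $\pi$ that pair $z$ at step $t$ is followed by pair $z'$.

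By Property 2, $\|\hat Q_t\|_\infty\le e^L(1+\|\hat Q_{t+1}\|_\infty)$, where $\hat Q_{H+1}:=0$. Every quantity averaged in $\bar Y_t(z)$ therefore has magnitude at most $He^{L(H-1)}$.

Let $\mathcal G_t$ denote the batches after batch $t$. Given $\mathcal G_t$, the variables $\hat Q_t(z)$ are independent across $z$. After rescaling, Property 3 gives

$$\mathbf E[\hat Q_t(z)\mid\mathcal G_t]=(1-\beta_t(z))\Big(\mu_t(z)+\sum_{z'}P_t(z,z')\hat Q_{t+1}(z')\Big), \tag{11}$$

$$\mathrm{Var}(\hat Q_t(z)\mid\mathcal G_t)\le3H^2e^{2LH}\min\{1,1/\lambda_t(z)\}, \tag{12}$$

where $\mu_t(z)$ is the mean reward.

*Bias.* Taking expectations in (11) shows that $\mathbf E[\hat\theta]$ is the expected return of $\pi$ in a modified process. In that process, an episode that reaches $z$ at step $t$ stops with probability $\beta_t(z)$ before collecting its reward. Stopping changes the return by at most $H$, so

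$$|\mathbf E[\hat\theta]-\theta|\le H\sum_t\sum_zw_t(z)\beta_t(z).$$

Let $S_t$ attain the minimum that defines $\Psi(w_t,p_t)$. Then

$$\Big(\sum_zw_t(z)\beta_t(z)\Big)^2\overset{(a)}{\le}2w_t(S_t)^2+2k\sum_{z\notin S_t}w_t(z)^2\beta_t(z)^2\overset{(b)}{\le}\Big(2+\frac{4Hk}{L}\Big)\bar\Psi,$$

where **(a)** is the Cauchy–Schwarz inequality and **(b)** uses $\beta_t(z)^2\le\beta_t(z)\le1/(L\lambda_t(z))$. Since $4Hk/L=16H^2\varphi(k)$, the squared bias is at most $18H^6\varphi(k)\bar\Psi$.

*Variance.* Let $u_t$ be the supremum of $\mathrm{Var}\big(\sum_zy(z)\hat Q_t(z)\big)$ over deterministic vectors $y$ with $0\le y\le w_t$, and let $u_{H+1}:=0$. Fix such a $y$. By (11), the conditional mean of this sum given $\mathcal G_t$ is a constant plus $\sum_{z'}y'(z')\hat Q_{t+1}(z')$, where

$$y'(z'):=\sum_zy(z)(1-\beta_t(z))P_t(z,z')\in[0,w_{t+1}(z')].$$

The law of total variance and (12) give

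$$u_t\le u_{t+1}+3H^2e^{2LH}\sum_zw_t(z)^2\min\{1,1/\lambda_t(z)\}\le u_{t+1}+6H^3e^{2LH}\bar\Psi.$$

Summing over $t$, and using $e^{2LH}=\sqrt{ek}$ and $\varphi(k)\ge\sqrt k/2$, we obtain

$$\mathrm{Var}(\hat\theta)\le u_1\le6H^4\sqrt{ek}\,\bar\Psi\le20H^4\varphi(k)\bar\Psi.$$

The squared bias, the variance, and the term in (5) sum to at most $42H^6\varphi(k)\bar\Psi$. Combining this with (10) proves the theorem. ∎
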